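# Rounds, Bits and Heterogeneity in Distributed M-Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When all machines sample from one distribution, an average of local estimators followed by one Newton step matches the centralized M-estimator. We determine how much communication is needed when the distributions differ. Every analytic criterion in $d$ parameters has an integer index $\nu\in\{0,\dots,d\}$, which is zero exactly for criteria of exponential-family form. Suppose there are $N$ observations and the local distributions are within total variation distance $N^{-\alpha}$ of each other. Then matching the centralized estimator in $r$ rounds takes, up to constant factors,
$$\alpha^{-\nu^r/((\nu+1)^r-\nu^r)}\log N$$
bits per message. The lower bound holds for each criterion separately and against all randomized protocols. As a consequence, we characterize when a bounded number of rounds with $O(\log N)$-bit messages suffices. When it does, two rounds are enough; otherwise even a polynomial rate is unattainable. In growing dimension we find the optimal number of rounds, up to an additive constant, for logistic regression and related non-polynomial models. Distributed Newton–Raphson attains it, even when competing protocols may send nearly $d^3$ bits per message.

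## 1 Introduction

Hospitals, regional data centers and sensor sites often need to fit one model to records that they cannot pool. Each exchange between sites is costly, so both the length of the messages and the number of rounds matter. The sites usually serve different populations, and their local estimators then converge to different limits.

For identically distributed machines, Huang and Huo (2015) gave a simple solution. They average the local M-estimators, collect gradients and Hessians at the average, and take one Newton step. With $k=O(\sqrt N)$ machines, this has the same limit distribution as the centralized estimator. They asked whether communication lower bounds could be extended beyond a few location families, and they suggested seeking statistical counterparts of the round lower bounds of Arjevani and Shamir (2015). We pursue both questions in the following form: *given a criterion, how many rounds and bits are needed to match its centralized estimator?*

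We first review some methods. Zhang et al. (2013a) analyze simple averaging and a bias-corrected version. Jordan et al. (2019) avoid transmitting Hessians by using a local surrogate, which relies on similarity between machines. Liu and Ihler (2014) show that local maximum likelihood estimators can be combined exactly in full exponential families, and relate the loss in curved families to statistical curvature. Their lower bound concerns combinations of local estimators only. Wu et al. (2012) iterate distributed Newton–Raphson for logistic regression, which needs no similarity between sites. Huggins et al. (2017) summarize generalized linear models by polynomial approximations. Zhang (2026) uses third derivatives to reduce the number of rounds.

Among lower bounds, Zhang et al. (2013b), Braverman et al. (2016) and Barnes and Özgür (2019) bound the number of bits in particular models, including for interactive protocols, but do not give a trade-off for each number of rounds. Salehkaleybar et al. (2021) find the one-round minimax rate over a large class of losses. Tsitsiklis and Luo (1987) count bits for classes of convex functions. Arjevani and Shamir (2015) prove multi-round bounds under a structural restriction on the algorithm. A worst-case bound over a class of losses need not apply to the model that a statistician is fitting. Closest in spirit to our work is Luo and Tsitsiklis (1991), who show that exactly solving a polynomial equation split between two parties requires as many differentiable real messages as there are coefficients. That result does not cover bits or approximate answers.

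We obtain three results.

1. For every analytic criterion, one integer determines the trade-off between rounds, bits and heterogeneity (Theorem 3.3).
2. A bounded number of rounds with $O(\log N)$-bit messages suffices exactly when the criterion has exponential-family form, the heterogeneity is polynomially small, or the number of machines is polynomially large. A pilot estimator followed by one higher-order step then suffices (Corollary 3.4).
3. For regression in growing dimension, steps of order $p$ use the optimal number of rounds, up to an additive constant, among all protocols with $d^{p+1-\eta}$-bit messages (Theorem 3.6).

The lower bounds track the entropy of the maximizer as seen by each machine. The round-by-round viewpoint comes from pointer chasing (Nisan and Wigderson, 1993), but here the loss is given and cannot be designed to encode pointers. We use instead the classical characteristic variety of a system of differential equations (Guillemin et al., 1970) and the Yomdin–Gromov parametrization in the form of Pila and Wilkie (2006).

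Section 2 sets up the problem and Section 3 states the results. Section 4 computes the index in examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Notations

There are $k\ge2$ machines. Machine $i$ holds a set $S_i$ of $n$ independent observations from a distribution $P_i$ on $\mathcal X$. The samples are independent, and $N=nk$. For a known criterion $m(x;\theta)$, $\theta\in\Theta\subset\mathbb R^d$, put
$$M_i(\theta)=\frac1n\sum_{x\in S_i}m(x;\theta),\qquad M=\frac1k\sum_{i=1}^kM_i,\qquad M_0=\mathbb E M .$$
Their maximizers over $\Theta$ are the local estimator $\theta_i$, the centralized estimator $\hat\theta$ and the target $\theta_0$. Dots denote derivatives in $\theta$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.2 Protocols

The center holds no data. In each of $r$ rounds, it may first send messages of any length to the machines. The machines then simultaneously return $B$ bits each. After the last round the center outputs $\tilde\theta$. Messages are arbitrary measurable functions of what the sender knows, and shared and private randomness are allowed. The estimator of Huang and Huo uses two rounds.

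### 2.3 Higher-order One-step Estimator

Suppose $\hat\theta$ is known to lie within distance $\rho$ of each of the points $c_1,\dots,c_k\in\Theta$. A *step of order $q$* proceeds as follows.

1. Machine $i$ sends a rounded version of the degree-$q$ Taylor polynomial of $M_i$ at $c_i$.
2. The center averages these polynomials.
3. It minimizes the norm of the gradient of the average over $\{\theta\in\Theta:\max_i\|\theta-c_i\|\le\rho\}$.

For $q=2$ and a common expansion point, this is the Newton–Raphson update, up to rounding, whenever that update lies in the search region.

Suppose $\dot M(\hat\theta)=0$, $\ddot M\preceq-\lambda' I$ on $\Theta$, and the approximate gradient is within $\varepsilon$ of $\dot M$ on the search region. The output $\theta'$ then has $\|\dot M(\theta')\|\le2\varepsilon$, so
$$\|\theta'-\hat\theta\|\le2\varepsilon/\lambda'.\tag{2.1}$$

### 2.4 The Index of a Criterion

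Let $W$ be the linear span of the constants and the functions $m(x;\cdot)-m(x';\cdot)$ for $x,x'\in\mathcal X$. Define
$$D_q=\max_{\theta\in\Theta}\ \dim\big\{(\partial^\gamma w(\theta))_{|\gamma|\le q}:w\in W\big\}.$$
Thus $D_q$ numbers suffice to describe a local Taylor polynomial of degree $q$.

**Lemma 2.1.** *Under Assumption 3.1 below, $D_q$ agrees for large $q$ with a polynomial of some degree $\nu\in\{0,\dots,d\}$. Moreover, $\nu=0$ if and only if $\dim W<\infty$.*

Appendix B contains the proof. We call $\nu$ the *index* of the criterion. For a log likelihood, $\nu=0$ means that the model is a possibly curved exponential family.

## 3 Main Results

Sections 3.1 and 3.2 treat a fixed criterion in fixed dimension. Section 3.3 lets the dimension grow.

### 3.1 Assumptions

**Assumption 3.1 (smoothness).** The set $\Theta$ is compact and convex with nonempty interior. The functions $m(x;\cdot)$ extend holomorphically to a fixed complex neighborhood of $\Theta$, where they are bounded uniformly in $x$.

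Fix $\lambda,\delta>0$. For $0<h\le1$, let $\mathcal P(h)$ be the class of tuples $(P_1,\dots,P_k)$ such that:

- all pairwise total variation distances are at most $h$;
- $\ddot M_0\preceq-\lambda I$ on $\Theta$;
- $\theta_0$ is at distance at least $\delta$ from the boundary of $\Theta$.

On this class $\hat\theta-\theta_0=O_P(N^{-1/2})$. The next assumption says that the class contains a regular problem.

**Assumption 3.2 (nondegeneracy).** Some distribution $P_*$, used on every machine, satisfies these conditions with $2\lambda$ and $2\delta$. At its target $\theta_*$, the vectors $\dot m(x;\theta_*)-\dot m(x';\theta_*)$ span $\mathbb R^d$.

The spanning condition holds whenever the score has a nonsingular covariance matrix.

### 3.2 The Trade-off between Rounds and Bits

We say that a sequence of protocols *matches the centralized estimator* if $\Pr(\|\tilde\theta-\hat\theta\|\le1/N)\to1$ uniformly over the class. Our upper bounds achieve this. Our lower bounds apply to much weaker accuracy.

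**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, fix $r\ge1$, and put*
$$\kappa_r=\frac{\nu^r}{(\nu+1)^r-\nu^r}.$$
*There are $c,C,\alpha_*>0$, depending only on the criterion and $r$, such that the following holds for every fixed $\alpha\in(0,\alpha_*]$ when $\log k=o(\log N)$.*

*(a) An $r$-round protocol with $B\le C\alpha^{-\kappa_r}\log N$ matches the centralized estimator on $\mathcal P(N^{-\alpha})$.*

*(b) For large $N$, every $r$-round protocol with $B\le c\,\alpha^{-\kappa_r}\log N$ satisfies*
$$\sup_{\mathcal P(N^{-\alpha})}\Pr\big(\|\tilde\theta-\theta_0\|>N^{-1/3}\big)>\tfrac12 .$$

The protocol in (a) consists of $r$ steps as in Section 2.3, with suitably chosen orders. So no way of encoding the data improves on sending derivatives by more than a constant factor.

**Corollary 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $k$ and $h$ depend arbitrarily on $N$.*

*(a) If $\nu=0$ or $\liminf\log(k/h)/\log N>0$, then two rounds with $B=O(\log N)$ match the centralized estimator on $\mathcal P(h)$.*

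*(b) If $\nu\ge1$ and $\log(k/h)=o(\log N)$, then for every sequence of protocols with $r=O(1)$ and $B=O(\log N)$, and every $\epsilon>0$,*
$$\sup_{\mathcal P(h)}\Pr\big(\|\tilde\theta-\theta_0\|>N^{-\epsilon}\big)\to1 .$$

If the condition in (a) fails, then (b) applies along a subsequence, so the two cases are exhaustive. Appendix D proves the theorem and the corollary.

*Remark.* For fixed $k$ and $h$, the corollary singles out exponential families, as does the Pitman–Koopman–Darmois theorem on sufficient statistics. Here, however, the machines may interact, their messages need not be smooth, and they only have to locate the maximizer roughly.

### 3.3 Under Growing Dimension

We now consider $m(x,y;\theta)=\psi(y,x^t\theta)$, where $x\in[-1,1]^d$, the response $y$ lies in a fixed finite set, and $\Theta=\{\|\theta\|_1\le\Lambda\}$.

**Assumption 3.5 (regression loss).** Each $\psi(y,\cdot)$ is analytic near $[-\Lambda,\Lambda]$, with $\psi''<0$ there. There are responses $y_\pm$ with $\psi'(y_-,0)<0<\psi'(y_+,0)$. For some $y_0$, the function $\psi(y_0,\cdot)$ is not a polynomial.

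This covers logistic regression, probit regression, and the Poisson criterion with bounded counts. Let $\mathcal R(h)$ be the class of tuples with pairwise total variation distances at most $h$, with $\|\theta_0\|_1\le\Lambda/2$, and whose pooled covariate distribution satisfies
$$\mathbb E(v^tx)^2\ge\tfrac14,\qquad \mathbb E\exp(v^tx)\le2\qquad\text{for all unit vectors }v.$$

**Theorem 3.6.** *Let Assumption 3.5 hold. Fix integers $k,p\ge2$ and $\eta\in(0,1/2)$. Suppose $\log^2N\le d\le N^{1/(p+3)}$ and $N^{-1/4}\le h\le1$, and put*
$$r_N=\log_p\frac{\log N}{\log(d/h)}.$$
*There is a constant $C$ such that, for large $N$:*

*(a) A pilot round followed by steps of order $p$ matches the centralized estimator on $\mathcal R(h)$ in at most $r_N+C$ rounds, with $B=O(d^p\log N)$.*

*(b) If $B\le d^{p+1-\eta}$ and $\Pr(\|\tilde\theta-\theta_0\|\le N^{-1/3})\ge1/2$ throughout $\mathcal R(h)$, then $r\ge r_N-C$.*

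The proof is in Appendix E. For $p=2$, the theorem says that Newton's doubling of the number of correct digits is optimal, even with messages nearly $d$ times as long as a Hessian. Third derivatives divide the number of rounds by $\log_23$, up to an additive constant, and no other message of that size does better.

## 4 Examples

The table gives the exponent $\kappa_r$ for small indices.

| index $\nu$ | one round | two rounds | three rounds |
|---|---|---|---|
| 0 | 0 | 0 | 0 |
| 1 | 1 | 1/3 | 1/7 |
| 2 | 2 | 4/5 | 8/19 |

### 4.1 Logistic Regression

In fixed dimension, every loss satisfying Assumption 3.5 has $\nu=d$. Indeed, differentiate $\psi(y_0,x^t\theta)$ in $x$ at zero. This shows that the Taylor polynomials of elements of $W$ include those of all homogeneous polynomials of degree $j$, for infinitely many $j$. Near a point with $\theta_1\ne0$, use the coordinates $s=\log|\theta_1|$ and $u=(\theta_2,\dots,\theta_d)/\theta_1$. These polynomials span the functions $e^{js}u^\gamma$ with $|\gamma|\le j$. A Vandermonde determinant then gives $D_q=\binom{q+d}{d}$.

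### 4.2 Beta and Gaussian Distributions

These are exponential families, so $\nu=0$. With observations in a compact interval inside the support, Corollary 3.4(a) applies at every level of heterogeneity. The three models simulated by Huang and Huo therefore lie at the two ends of the scale.

### 4.3 Student Distribution with Unknown Location and Scale

With $f$ degrees of freedom, $W$ is spanned by the constants and differences of the functions $\log((x-\mu)^2+f\sigma^2)$. These have distinct singularities, so $\dim W=\infty$. They are harmonic in $(\mu,\sqrt f\sigma)$, so $D_q\le2q+1$. Hence $\nu=1$ although $d=2$. Estimating the scale together with the location changes the cost by only a constant factor.

## 5 Conclusion

The communication needed to match a centralized M-estimator is governed by the growth of the Taylor spaces of its criterion. Sending derivatives is optimal up to constant factors in fixed dimension, and up to a constant number of rounds for regression in growing dimension.

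Some questions remain. We have not found the sharp constants in Theorem 3.3. For fixed $d$, $k$ and $h$ with $\nu\ge1$, we prove that $B/\log N$ must diverge. Polylogarithmic messages suffice there, since machines can send Taylor polynomials of degree $O(\log N)$ at finitely many points, but we have not determined the exact order. Non-analytic criteria, such as the quantile loss, are also outside our results.

## References

- Anari, N., Daskalakis, C., Maass, W., Papadimitriou, C., Saberi, A. and Vempala, S. (2018). Smoothed analysis of discrete tensor decomposition and assemblies of neurons. *NeurIPS*.
- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Barnes, L. P. and Özgür, A. (2019). Minimax bounds for distributed logistic regression. arXiv:1910.01625.
- Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.
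- Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Guillemin, V., Quillen, D. and Sternberg, S. (1970). The integrability of characteristics. *Comm. Pure Appl. Math.* 23.
- Huang, C. and Huo, X. (2015). A distributed one-step estimator. arXiv preprint.
- Huggins, J., Adams, R. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.
- Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114.
- Liu, Q. and Ihler, A. (2014). Distributed estimation, information loss and exponential families. *NeurIPS*.
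- Luo, Z.-Q. and Tsitsiklis, J. (1991). On the communication complexity of solving a polynomial equation. *SIAM J. Comput.* 20.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- Pila, J. and Wilkie, A. (2006). The rational points of a definable set. *Duke Math. J.* 133.
- Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *J. Mach. Learn. Res.* 22.
- Tsitsiklis, J. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *J. Complexity* 3.
- Wu, Y., Jiang, X., Kim, J. and Ohno-Machado, L. (2012). Grid binary logistic regression (GLORE). *J. Amer. Med. Inform. Assoc.* 19.
- Zhang, J. (2026). Enhancing federated learning methods with third-order optimization. arXiv:2611.39291.
- Zhang, Y., Duchi, J. and Wainwright, M. (2013a). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14.
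- Zhang, Y., Duchi, J., Jordan, M. and Wainwright, M. (2013b). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.

## Appendix Overview

Appendix A bounds the progress of one round by a Jacobian determinant. Appendix B identifies the coordinates in which a criterion is hard, and Appendix C proves the estimate that controls the determinant. Appendices D and E prove the main results.

## A Bounds on the Entropy of the Maximizer

In both lower bounds, $a$ and $b$ are independent and uniform on $[0,1]^D$. Machines 1 and 2 sample from distributions $P_a$ and $P_b$, and the other machines sample from a fixed distribution. We condition on all data and randomness other than the private data and randomness of machines 1 and 2. The bounds hold for every value of these variables.

Let $\tau_t$ consist of the messages of machines 1 and 2 in the first $t$ rounds, with $\tau_0$ and $\tau_{-1}$ empty. The output is a function of $\tau_r$. Each message constrains only its sender's variables, so the variables of the two machines remain independent given any initial part of the transcript.

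Write $\mathsf H$ for differential entropy. For a random vector $Y$ in a bounded set $Z$, the Gibbs variational principle states that
$$\mathbb Ef(Y)\le-\mathsf H(Y)+\log\int_Ze^f,\tag{A.1}$$
and that $-\mathsf H(Y)$ is the supremum of $\mathbb Ef(Y)-\log\int_Ze^f$ over bounded $f$.

Let $z=z(a,b)\in Z\subset\mathbb R^{d'}$ be bounded, continuously differentiable and symmetric in $(a,b)$. Put
$$u_t=\max\{-\mathsf H(z\mid a,\tau_t),\,-\mathsf H(z\mid b,\tau_t)\}.$$
Given $b_1,\dots,b_\ell$, define $\Psi(a)=(z(a,b_j))_{j\le\ell}$. Let $\Delta$ be the largest absolute value of a $d'\ell\times d'\ell$ minor of its Jacobian matrix.

**Lemma A.1.** *Suppose that, whenever all but $d'\ell$ coordinates of $a$ are frozen, each value of $\Psi$ has at most $\mu$ preimages at which the corresponding minor is nonzero. Then*
$$-\mathsf H(z\mid b,\tau_t)\le\frac{2tB+\log\mu+\mathbb E\log(1/\Delta)}{\ell}+d'\log D .$$
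*Here, given $(a,\tau_{t-1})$, the $b_j$ are independent draws from the law of $b$ given $\tau_{t-1}$. The same bound holds with the machines interchanged.*

*Proof.* We may assume the expectation is finite. Let $\sigma$ consist of $\tau_{t-1}$ and machine 1's message in round $t$. The law of $b$ given $(a,\sigma)$ is its law given $\tau_{t-1}$. Draw the $b_j$ independently from this law.

Let $g$ be any probability density on $Z^\ell$. Apply the change of variables formula to each minor and sum over minors. This gives
$$\int_{[0,1]^D}g(\Psi(a))\,\Delta\,da\le\mu D^{d'\ell}.$$
Apply (A.1) to $a$ given $(\sigma,b_1,\dots,b_\ell)$, with $f=\log(g(\Psi)\Delta)$. Taking the supremum over $g$ and then averaging yields
$$-\mathsf H(\Psi\mid\sigma,b_1,\dots,b_\ell)\le-\mathsf H(a\mid\sigma)+\log(\mu D^{d'\ell})+\mathbb E\log(1/\Delta).$$
Since $\mathsf H(a)=0$, the term $-\mathsf H(a\mid\sigma)$ is the mutual information of $a$ and $\sigma$, which is at most $2tB$. By subadditivity, the left side is at least $-\ell\,\mathsf H(z\mid b,\sigma)$. Finally, machine 2's message in round $t$ is independent of $a$ given $(b,\sigma)$, so $\mathsf H(z\mid b,\sigma)=\mathsf H(z\mid b,\tau_t)$. ∎

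Given $(a,\tau_{t-1})$, the points $z_j=z(a,b_j)$ are independent copies of $z$. This will let us bound $\mathbb E\log(1/\Delta)$ in terms of $u_{t-1}$.

Suppose next that a function of $\tau_r$ is within $\varepsilon\le1/2$ of $z$ with probability $\pi$. Conditioning on the indicator of this event gives Fano's inequality:
$$u_r\ge\pi d'\log\frac1{2\varepsilon}-\log2-\log^+\operatorname{vol}(Z).\tag{A.2}$$

## B Structure of the Criterion

### B.1 Proof of Lemma 2.1

Let $F$ be the fraction field of the real analytic functions on a connected neighborhood of $\Theta$. Let $\mathcal I$ be the set of linear differential operators with coefficients in $F$ that annihilate $W$. The vectors $(\partial^\gamma w)_{|\gamma|\le q}$ have rank $D_q$ over $F$. Hence the operators in $\mathcal I$ of order at most $q$ form a space of dimension $\binom{q+d}{d}-D_q$.

Since $\mathcal I$ is a left ideal, its principal symbols span a homogeneous ideal $\mathcal J\subset F[\xi_1,\dots,\xi_d]$. The dimension count gives
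$$\dim_F(F[\xi]/\mathcal J)_q=D_q-D_{q-1}.\tag{B.1}$$
By Hilbert's theorem, $D_q$ is eventually a polynomial whose degree $\nu$ is the Krull dimension of $F[\xi]/\mathcal J$.

If $\dim W<\infty$, then $D_q$ is bounded. Conversely, suppose $D_q\le D$ for all $q$. Any $D+1$ elements of $W$ then have a nontrivial combination whose whole Taylor series vanishes at a given point. By analyticity this combination is zero. ∎

### B.2 The Hard Coordinates

For $\nu\ge1$, put
$$e_j=\binom{j+\nu-2}{\nu-1},\qquad E_q=\sum_{j=1}^qe_j=\binom{q+\nu-1}{\nu}\ge\frac{q^\nu}{\nu!}.$$
Spaces of polynomials carry the Euclidean norm of their coefficients.

**Lemma B.1.** *Let $\nu\ge1$. Near almost every $\theta^\circ\in\Theta$ there is an analytic map $z$ into $\mathbb R^{d'}$, with $d'\ge1$ and $\dot z$ surjective, having the following property.*

*Fix $Q\ge1$ and a compact set $\mathcal V\subset\mathbb R^d$ disjoint from $\ker\dot z(\theta^\circ)$. There are a closed ball $U$ centered at $\theta^\circ$, a constant $c>0$, and functions $w_l=m(x_l;\cdot)-m(x_0;\cdot)$, $1\le l\le D$, whose gradients span $\mathbb R^d$ on $U$. For all $\theta\in U$, $v\in\mathcal V$ and $1\le j\le Q$, there are $e_j$ combinations of the $w_l$, with coefficient vectors of norm at most one, such that:*

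1. *their derivatives of orders $1,\dots,j-1$ vanish at $\theta$;*
2. *their degree-$j$ Taylor terms $R$ factor through the linear map $\dot z(\theta)$;*
3. *the $e_j$ polynomials $\partial_vR$ span a parallelepiped of volume at least $c$.*

*Proof. Step 1: a space of vector fields.* Choose a minimal prime $\mathfrak p$ of $\mathcal J$ of dimension $\nu$. Let
$$\mathfrak q=\{g:fg\in\mathcal J\text{ for some }f\notin\mathfrak p\}$$
be its primary component, a homogeneous ideal. We view its degree-one part $\mathfrak q_1$ as a space of vector fields.

The set $\mathcal I$ is closed under commutators, so $\mathcal J$ is closed under the Poisson bracket. For $v_1,v_2\in\mathfrak q_1$, choose $f\notin\mathfrak p$ with $fv_1,fv_2\in\mathcal J$. The identity
$$\{fv_1,fv_2\}=f^2\{v_1,v_2\}+fv_2\{v_1,f\}+fv_1\{f,v_2\}$$
shows that $f^2\{v_1,v_2\}\in\mathcal J$. Thus $\mathfrak q_1$ is closed under the Lie bracket.

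*Step 2: the point $\theta^\circ$.* Choose bases of all graded pieces of $\mathfrak q$, and a basis of $\mathcal I$ whose principal symbols form a basis of $\mathcal J$. Let $F_0\subset F$ be the countable field generated by their coefficients. A nonzero analytic function vanishes only on a null set. So for almost every $\theta^\circ$, all the maxima defining $D_q$ are attained at $\theta^\circ$, and evaluation at $\theta^\circ$ embeds $F_0$ into $\mathbb R$. Fix such a point.

For each $j$, evaluating the bases gives spaces $\mathcal J_j(\theta)\subset\mathfrak q_j(\theta)$ of real forms. They have constant dimension and vary continuously near $\theta^\circ$. By Step 1 and the Frobenius theorem, there is an analytic submersion $z$ near $\theta^\circ$ with $\ker\dot z(\theta)=\mathfrak q_1(\theta)$.

*Step 3: independence.* The ideal $\mathfrak q\cap F_0[\xi]$ is primary of dimension $\nu$. Noether normalization gives linear forms $y_1,\dots,y_\nu$ such that the quotient by this ideal is a finite extension of $F_0[y]$. Because the ideal is primary, this quotient is torsion-free over $F_0[y]$, and so embeds in a free module. The embedding persists after tensoring with $\mathbb R$.

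Hence, for every real linear form $v\notin\mathfrak q_1(\theta^\circ)$, the $e_j$ products $vy^\gamma$ with $|\gamma|=j-1$ are independent modulo $\mathfrak q_j(\theta^\circ)$. Also $y_1\notin\mathfrak q_1(\theta^\circ)$, so $d'\ge1$.

Pair forms of degree $j$ by $\langle f,R\rangle=f(\partial)R$, and set $V_j(\theta)=\mathfrak q_j(\theta)^\perp$. Every $R\in V_j(\theta)$ is annihilated by the directions in $\mathfrak q_1(\theta)$, so it factors through $\dot z(\theta)$. Since $\langle y^\gamma,\partial_vR\rangle=\langle vy^\gamma,R\rangle$, the map $\partial_v$ has rank at least $e_j$ on $V_j(\theta^\circ)$ for every $v\in\mathcal V$. By compactness, its $e_j$-th singular value on $V_j(\theta)$ is bounded below for $v\in\mathcal V$, $j\le Q$ and $\theta$ near $\theta^\circ$.

*Step 4: lifting to $W$.* Choose the $x_l$ so that the degree-$Q$ Taylor polynomials of $1,w_1,\dots,w_D$ at $\theta^\circ$ form a basis for those of $W$. This remains true near $\theta^\circ$. The gradients span $\mathbb R^d$, because Assumption 3.2 gives $D_1=d+1$.

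Consider the combinations whose Taylor terms at $\theta$ of degree below $j$ vanish. Their degree-$j$ terms form a space of dimension $D_j-D_{j-1}$ annihilated by $\mathcal J_j(\theta)$. By (B.1), this space equals $\mathcal J_j(\theta)^\perp$, which contains $V_j(\theta)$. All ranks are constant near $\theta^\circ$, so unit elements of $V_j(\theta)$ have lifts of uniformly bounded norm. Lift the $e_j$ leading right singular vectors from Step 3 and rescale. ∎

## C Bound on the Set of Degenerate Points

We use three facts about sets definable in $\mathbb R_{\rm an}$, the structure generated by polynomials and analytic functions restricted to compact boxes.

- **(F1)** In a definable family of sets, the number of isolated points is uniformly bounded.
- **(F2)** A definable family of nonempty sets has a definable choice function.
- **(F3)** Consider a definable family of uniformly bounded sets of dimension at most $d'$, and fix an integer $s$. There is $C$ such that every member is the union of the images of at most $C$ maps on $(0,1)^{d'}$, each with $C^s$ norm at most $C$.

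See van den Dries and Miller (1996) for (F1) and (F2), and Pila and Wilkie (2006, Section 5) for (F3).

Keep the setting of Lemma B.1, with $\mathcal V$ semialgebraic. Let $G(\theta)$ be the $d\times D$ matrix with columns $\dot w_l(\theta)$. For a subspace $K\subset\mathbb R^D$ and $\zeta\in Z=z(U)$, define
$$\phi_K(\zeta)=\min_{\substack{\theta\in U,\ z(\theta)=\zeta\\ v\in\mathcal V}}\ \ \max_{\beta\in K,\ \|\beta\|\le1}|v^tG(\theta)\beta| .$$

**Lemma C.1.** *For each $q\le Q$ there is $C$ such that $\int_Z\phi_K^{-1/(8q)}\le C$ for every $K$ of codimension less than $E_q/2$.*

*Proof.* Constants in this proof do not depend on $K$ or $\varepsilon$. It suffices to show that
$$\operatorname{vol}\{\phi_K\le\varepsilon\}\le C\varepsilon^{1/(4q)},\qquad0<\varepsilon\le1.\tag{C.1}$$

By (F2), choose a minimizing pair $(\theta,v)$ for each $\zeta$ in this set, definably in $(\zeta,K,\varepsilon)$. The chosen pairs form a set of dimension at most $d'$. By (F3), this set is a union of boundedly many charts $s\mapsto(\theta(s),v(s))$ with bounded $C^{2q}$ norms.

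Suppose the volume in (C.1) is positive. By the area formula, some chart has a point $s_0$ at which the Jacobian determinant of $z(\theta(s))$ is at least
$$\omega=c\operatorname{vol}\{\phi_K\le\varepsilon\}\le1$$
in absolute value. For $\beta\in\mathbb R^D$, put $f_\beta(s)=v(s)^tG(\theta(s))\beta$. Let $T\beta$ be the Taylor polynomial of $f_\beta$ at $s_0$ of degree $q-1$. The linear map $T$ has bounded norm. Denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$, and write $E=E_q$.

For a unit vector $\beta\in K$, we have $|f_\beta|\le\varepsilon$ on the whole cube and $\|f_\beta\|_{C^{2q}}\le C$. The interpolation inequality $\|f\|_{C^q}\le C\|f\|_\infty^{1/2}\|f\|_{C^{2q}}^{1/2}$ gives $\|T\beta\|\le C\sqrt\varepsilon$. Since $K$ has codimension less than $E/2$,
$$\sigma_{\lceil E/2\rceil}\le C\sqrt\varepsilon,\qquad\text{and hence}\qquad\sigma_1\cdots\sigma_E\le C\varepsilon^{E/4}.\tag{C.2}$$

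For a lower bound, take the $E$ coefficient vectors supplied by Lemma B.1 at $(\theta(s_0),v(s_0))$ for $j=1,\dots,q$. If $\beta$ belongs to degree $j$ and has Taylor term $R$, then $T\beta$ has no terms of degree below $j-1$. Its term of degree $j-1$ is $(\partial_{v(s_0)}R)\circ\theta'(s_0)$.

The polynomial $\partial_{v(s_0)}R$ factors through $\dot z(\theta(s_0))$. The square matrix $\dot z(\theta(s_0))\theta'(s_0)$ is bounded and has determinant at least $\omega$ in absolute value, so its inverse has norm at most $C/\omega$. Composition with $\theta'(s_0)$ therefore multiplies the norm of every such form of degree $j-1$ by at least $c\omega^{j-1}$.

The images of the $E$ vectors are block triangular when ordered by degree. By property 3 of Lemma B.1, they span a parallelepiped of volume at least $c\omega^{qE}$. Thus $\sigma_1\cdots\sigma_E\ge c\omega^{qE}$. Comparing with (C.2) gives $\omega\le C\varepsilon^{1/(4q)}$, which is (C.1). ∎

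## D Proof of Theorem 3.3 and Corollary 3.4

Throughout this appendix, $\gamma=\nu/(\nu+1)$, so that $\kappa_r=\gamma^r/(1-\gamma^r)$.

### D.1 Lower Bounds

**Lemma D.1.** *Let $\nu\ge1$, and fix $0<\alpha\le\beta$ and $\epsilon>0$. Suppose $h=N^{-\alpha}$, $k\le N^\alpha$ and $B\le\beta\log N$. Every sequence of $r$-round protocols satisfies*
$$\limsup_{N\to\infty}\ \inf_{\mathcal P(h)}\Pr(\|\tilde\theta-\theta_0\|\le N^{-\epsilon})\le\frac{C}{\epsilon}\,\beta^{1-\gamma^r}\alpha^{\gamma^r},$$
*where $C$ depends only on $d$ and $r$.*

*Proof. The distributions.* By Assumption 3.2, there are $d+1$ observations whose scores at $\theta_*$ are affinely independent. Mix $P_*$ with a small fixed amount of a distribution on these observations. By the implicit function theorem, the target covers an open set as the weights vary. So some such mixture $P^\circ$ has a target $\theta^\circ$ to which Lemma B.1 applies. It satisfies the class conditions with $3\lambda/2$ and $3\delta/2$. Its population criterion $M^\circ$ is analytic by Assumption 3.1.

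Define
$$y_t=\beta^{1-\gamma^t}\alpha^{\gamma^t},\qquad q_t=\big\lceil(\beta/y_{t-1})^{1/(\nu+1)}\big\rceil,\qquad Q=\max_{t\le r}q_t .$$
Let $\mathcal V=\{v:\|v\|\le C_1,\ \|\dot z(\theta^\circ)v\|\ge1/C_1\}$. Choose $C_1$ so that $\mathcal V$ contains $A^{-1}\dot z(\theta)^t\xi$ for all unit vectors $\xi$, all $\theta$ near $\theta^\circ$, and all $A$ near $-\ddot M^\circ(\theta^\circ)$. This is possible because $\dot zA^{-1}\dot z^t$ is positive definite. Apply Lemma B.1 with this $Q$ and $\mathcal V$, and set
$$P_a=(1-h)P^\circ+\frac hD\sum_{l=1}^D\big(a_l\delta_{x_l}+(1-a_l)\delta_{x_0}\big).$$
Give the machines the distributions $P_a,P_b,P^\circ,\dots,P^\circ$. For large $N$ this tuple lies in $\mathcal P(h)$, and its target $\theta_0(a,b)$ tends to $\theta^\circ$ uniformly in $(a,b)$.

Apply Appendix A to $z(a,b)=z(\theta_0(a,b))$. Differentiating $\dot M_0(\theta_0)=0$ gives
$$\frac{\partial z}{\partial a}=\frac h{kD}\,\dot z(\theta_0)\,[-\ddot M_0(\theta_0)]^{-1}G(\theta_0).\tag{D.1}$$
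The map $\Psi$ is definable, with $h/k$ and the $b_j$ as parameters. Preimages with a nonzero minor are isolated, so (F1) bounds $\mu$ independently of $N$. Below, $O(1)$ terms may depend on $\alpha$, $\beta$ and the criterion, but not on $N$ or the protocol.

*The recursion.* Since $G$ has full rank, Lemma A.1 with $t=0$ and $\ell=1$ gives
$$u_0\le d'\log(k/h)+O(1).\tag{D.2}$$

For round $t$, take $q=q_t$ and $\ell=\lceil E_q/(2d)\rceil$. Let $K_j$ be the common kernel of the matrices $G(\theta_0(a,b_i))$, $i<j$. Its codimension is at most $d(\ell-1)<E_q/2$. By the choice of $\mathcal V$, the restriction to $K_j$ of the matrix (D.1) at $(a,b_j)$ has all $d'$ singular values at least $h\phi_{K_j}(z_j)/(kD)$.

Choose the corresponding right singular vectors in each $K_j$. On these $d'\ell$ unit vectors the Jacobian of $\Psi$ is block triangular. Expanding the resulting determinant in coordinate minors gives
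$$\Delta\ge c\prod_{j=1}^\ell\Big(\frac hk\,\phi_{K_j}(z_j)\Big)^{d'}.$$
Given $(a,\tau_{t-1},b_1,\dots,b_{j-1})$, the space $K_j$ is fixed and $z_j$ has the law of $z$ given $(a,\tau_{t-1})$. Hence (A.1) and Lemma C.1 give
$$\mathbb E\log\frac1{\phi_{K_j}(z_j)}\le8q\,u_{t-1}+O(1).$$
Apply Lemma A.1 to both machines. Since $\ell\ge q^\nu/(2d\,\nu!)$, we obtain
$$u_t\le\frac{4rd\,\nu!\,B}{q_t^\nu}+8d'q_t\,u_{t-1}+d'\log\frac kh+O(1).\tag{D.3}$$

Our choices ensure that $\beta/q_t^\nu\le y_t$, $q_ty_{t-1}\le2y_t$ and $\log(k/h)\le2y_t\log N$. Induction in (D.2) and (D.3) gives $u_r\le Cy_r\log N+O(1)$, where $C$ depends only on $d$ and $r$.

If $\tilde\theta$ is within $N^{-\epsilon}$ of $\theta_0$, then projecting it onto $U$ and applying $z$ estimates $z(a,b)$ to within $O(N^{-\epsilon})$. By (A.2), the success probability averaged over $(a,b)$ is at most $Cy_r/\epsilon+o(1)$. ∎

*Proof of Theorem 3.3(b).* For $\nu\ge1$, take $\epsilon=1/3$ and $\beta=c\alpha^{-\kappa_r}$ in Lemma D.1. The bound becomes $3Cc^{1-\gamma^r}$, which is below $1/2$ for small $c$. Choosing $\alpha_*\le\min(c,1/12)$ ensures $\alpha\le\beta$.

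For $\nu=0$, use the same construction with $P^\circ=P_*$, with $z(\theta)=\theta$, and with $d$ functions $w_l$ having independent gradients. Then (D.2) holds with $d'=d$. The transcript has $2rB$ bits, so $u_r\le u_0+2rB$. By (A.2), success probability $1/2$ would require $2rB\ge d(1/6-\alpha-o(1))\log N$. ∎

*Proof of Corollary 3.4(b).* Choose $\beta$ with $B\le\beta\log N$. For each fixed $\alpha>0$, eventually $k\le N^\alpha$ and $\mathcal P(N^{-\alpha})\subset\mathcal P(h)$. Apply Lemma D.1 and let $\alpha\to0$. ∎

### D.2 Upper Bounds

Assumption 3.1 bounds every derivative of $m$ on $\mathcal X\times\Theta$. Apply Hoeffding's inequality on a fine net of $\Theta$. With probability tending to one uniformly over the class, $\ddot M\preceq-\lambda I/2$ on $\Theta$, the point $\hat\theta$ is interior, and
$$\max_i\|\theta_i-\hat\theta\|^2\le C\max_i\sup_\Theta|M_i-M|\le C\big(h+\sqrt{\log N/n}\big).\tag{D.4}$$
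We work on this event.

*Proof of Theorem 3.3(a).* Put $\alpha_0=\alpha/3$ and
$$\alpha_t=\alpha_0^{(\gamma^t-\gamma^r)/(1-\gamma^r)},\qquad1\le t\le r.$$
This sequence is nondecreasing, $\alpha_r=1$, and $\alpha_t(\alpha_t/\alpha_{t-1})^\nu=\alpha_0^{-\kappa_r}$.

In round 1, machine $i$ expands about $\theta_i$, rounded to an $N^{-1}$-net of $\Theta$, and reports that point using $O(\log N)$ bits. By (D.4), all these points are within $N^{-\alpha_0}$ of $\hat\theta$. In later rounds, every machine expands about the previous output.

Round $t$ is a step of order $q=\lceil2\alpha_t/\alpha_{t-1}\rceil$ with $\rho=N^{-\alpha_{t-1}}$. Each Taylor polynomial lies in a bounded part of a known affine space of dimension at most $D_q\le Cq^\nu$. The machine sends its orthonormal coordinates in that space to precision $N^{-2\alpha_t}$. For large $N$ this takes at most
$$Cq^\nu\alpha_t\log N\le C\alpha^{-\kappa_r}\log N$$
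bits. The gradient error is $O(N^{-2\alpha_t})$, so by (2.1) the output is within $N^{-\alpha_t}$ of $\hat\theta$. ∎

*Proof of Corollary 3.4(a).* If $\nu=0$, each machine sends the coordinates of $M_i-m(x_0;\cdot)$ in a basis of $W$, to precision $N^{-2}$. These coordinates are bounded, and (2.1) applies on all of $\Theta$.

Otherwise it suffices to find, in one round, a pilot within $N^{-c'}$ of $\hat\theta$ for some $c'>0$. One step of order $\lceil2/c'\rceil$ then finishes. There is $c\in(0,1/4)$ such that every large $N$ has $k\ge N^c$ or $h\le N^{-c}$. If $k<N^c$, the rounded local estimator $\theta_1$ is such a pilot by (D.4).

If $k\ge N^c$, take a net $\mathcal G$ of $\Theta$ with at most $k^{1/4}$ points and mesh $O(k^{-1/(4d)})$. Machine $i$ draws a uniform point $g_i\in\mathcal G$ and sends $g_i$ and $M_i(g_i)$, the latter to precision $1/N$. Before rounding, the statistic
$$\frac{|\mathcal G|}k\sum_{i=1}^k\mathbf 1(g_i=g)M_i(g)$$
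has conditional mean $M(g)$ and variance $O(|\mathcal G|/k)$. Its largest error over $g\in\mathcal G$ is therefore $O_P(k^{-1/4})$. By strong concavity, its maximizer is within $O_P(k^{-1/8}+k^{-1/(4d)})$ of $\hat\theta$, as required. ∎

## E Proof of Theorem 3.6

Constants here may depend on $\psi,\Lambda,k,p,\eta$, but not on $d$, $h$ or $N$.

### E.1 Upper Bound

The empirical moment tensors of $x$ of order at most $p+2$ have mean squared Frobenius error at most $d^{p+2}/N\to0$. So, with probability tending to one, $M$ is uniformly strongly concave on $\Theta$ and its derivative of order $p+1$ has bounded operator norm. Also $\|\hat\theta-\theta_0\|=O_P(\sqrt{d/N})$, so $\hat\theta$ is interior.

Symmetrization and contraction on the $\ell_1$ ball show that an average of the criterion over $s$ independent observations is uniformly within $O_P(\sqrt{\log d/s})$ of its mean. We use this to obtain a pilot.

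- If $h\ge1/d$, each machine sends $d$ observations drawn at random from its sample, rounded to precision $1/N$. The center maximizes their criterion. The result is within $O_P((\log d/d)^{1/4})$ of $\hat\theta$.
- If $h<1/d$, machine 1 sends its rounded local estimator, which is within $O_P(\sqrt h)$ of $\hat\theta$.

In both cases the error is at most $\rho_1=(h/d)^{1/10}$ with probability tending to one.

A step of order $p$, with derivatives rounded to precision $N^{-3}$, uses $O(d^p\log N)$ bits. By (2.1), it replaces the error bound $\rho_t$ by $\rho_{t+1}=C(\rho_t^p+N^{-2})$. This falls below $1/N$ after $r_N+O(1)$ rounds. ∎

### E.2 A Bound for Multilinear Forms

The next proof adapts the elimination arguments of Bhaskara et al. (2014) and Anari et al. (2018).

**Lemma E.1.** *Let $1\le g_0\le g-2$ be integers and put $s=g-g_0-1$. Let $\mathcal L$ be a space of $p$-linear forms on $(\mathbb R^g)^p$ of codimension less than $(g_0/2)^p$. Define $\Phi(z)=\max\{|L(z)|:L\in\mathcal L,\ \|L\|\le1\}$. Then*
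$$\int_{[1,2]^{pg}}\Phi^{-s}\le(g3^s)^p .$$

*Proof.* We induct on $p$. For $p=0$ we have $\Phi=1$. For $p\ge1$, write $z=(x,y)$ and $L=\sum_{i\le g}x_iL^{(i)}(y)$, and call $L^{(i)}$ the $i$-th slice. We select $s+1$ slices $i_1,i_2,\dots$ in turn.

At stage $t$, consider the forms supported on the unselected slices, of which there are more than $g_0$. Let $\Pi$ be the orthogonal projector of this space onto its intersection with $\mathcal L$. Then $\operatorname{tr}(I-\Pi)<(g_0/2)^p$. So some diagonal block $\Pi_{ii}$ has $\operatorname{tr}(I-\Pi_{ii})<(g_0/2)^p/g_0$. Select this slice as $i_t$.

Fewer than $(g_0/2)^{p-1}$ eigenvalues of $\Pi_{ii}$ are below $1/2$. Let $\mathcal L_t$ be the span of the other eigenvectors, and let $\Phi_t$ be its associated function. For $R\in\mathcal L_t$, place $\Pi_{ii}^{-1}R$ in slice $i_t$ and apply $\Pi$. The resulting form lies in $\mathcal L$ and has norm at most $\sqrt2\|R\|$. Its slice $i_t$ equals $R$, and its previously selected slices vanish.

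For fixed $y$, we thus obtain $s+1$ linear forms in $x$ in triangular position. Their pivots have absolute values $\Phi_t(y)$, and each form is bounded by $\sqrt2\,\Phi(x,y)$. Hence
$$\operatorname{vol}\{x:\Phi(x,y)\le\varepsilon\}\le\prod_{t=1}^{s+1}\frac{3\varepsilon}{\Phi_t(y)} .$$
Integrating this tail bound gives
$$\int\Phi^{-s}\,dx\le(s+1)3^s\prod_t\Phi_t(y)^{-s/(s+1)}.$$
Hölder's inequality in $y$ and the induction hypothesis finish the proof. ∎

### E.3 Lower Bound

*Step 1: polynomial perturbations.* Fix a degree $j_0\ge2p+1$ at which the Taylor series of $\psi(y_0,\cdot)$ at zero has a nonzero coefficient. Put $Q=j_0+\lceil3\log_2N\rceil$. Choose $\varrho\in(0,1]$ so small that truncating this series at degree $Q$ has error $O(2^{-Q})$ on $[-\varrho\Lambda,\varrho\Lambda]$.

By Markov's inequality for derivatives, extracting the coefficient of $t^j$ from a polynomial of degree at most $Q$ has norm at most $(Q^2/\varrho)^j$ for the supremum norm on $[-\varrho,\varrho]$. By the Hahn–Banach theorem, this functional is represented by a signed measure with the same bound. For $j=0$ we use $\delta_0$.

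For each multi-index $\gamma$ with $|\gamma|=j_0$, take the product of these measures over the $d$ coordinates. The product has total mass zero, has norm $O(Q^{2j_0})$, and extracts the coefficient of $x^\gamma$. After scaling, it is a difference of two probability measures. Setting $y=y_0$, we obtain distributions $P_\gamma^\pm$ with
$$\int m\,d(P_\gamma^+-P_\gamma^-)=\varsigma\,\theta^\gamma+O(N^{-2})\quad\text{uniformly on }\Theta,\qquad\varsigma=cQ^{-2j_0}.\tag{E.1}$$
Under $P_\gamma^\pm$, the vector $x$ has at most $j_0$ nonzero coordinates.

*Step 2: the distributions.* Fix a small constant $\rho>0$ and write $z=d\theta/\rho$. Let $\theta_*$ correspond to the center of the cube $Z=[1,2]^d$. Under $P_*$, let $x$ be uniform on $\{\pm1\}^d$. Let $y\in\{y_+,y_-\}$ have the conditional law for which $\mathbb E[\psi'(y,x^t\theta_*)\mid x]=0$. This law exists because $|x^t\theta_*|\le2\rho$.

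Let $D\le d^{j_0}$ be the number of multi-indices, put $\omega=h/d^2$, and define
$$P_a=(1-\omega)P_*+\frac\omega D\sum_{|\gamma|=j_0}\big(a_\gamma P_\gamma^++(1-a_\gamma)P_\gamma^-\big).$$
Give the machines $P_a,P_b,P_*,\dots,P_*$. By (E.1), $M_0$ is uniformly within $O(N^{-2})$ of a function
$$F(z)+\chi\sum_\gamma(a_\gamma+b_\gamma)z^\gamma,\qquad\log(1/\chi)\le C\log(d/h),\tag{E.2}$$
where $F$ does not depend on $(a,b)$.

As functions of $\theta$, both $M_0$ and (E.2) have Hessians between $-CI$ and $-cI$, and gradients of norm $O(\omega)$ at $\theta_*$. Their maximizers therefore correspond to interior points of $Z$, and are within $O(1/N)$ of each other in $\theta$. The tuple lies in $\mathcal R(h)$ for large $N$, since $\mathbb E(v^tx)^2\ge1-\omega$ and $\mathbb Ee^{v^tx}\le e^{1/2}+\omega e^{\sqrt{j_0}}$.

Apply Appendix A to the maximizer $z(a,b)$ of (E.2). Let $G(z)$ have the gradients of the monomials $z^\gamma$ as columns. Then $\partial z/\partial a=\chi A^{-1}G(z)$, where $-A$ is the Hessian in $z$ and has bounded norm. Given $z_1,\dots,z_\ell$ and $b_1,\dots,b_\ell$, the first-order conditions are linear in $a$. Thus $\mu=1$ in Lemma A.1.

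*Step 3: the determinant.* Let $J$ be a set of $pg$ coordinates, divided into $p$ blocks of size $g$. Suppose $L_j$ is a $p$-linear form in these blocks with $L_j(z_j)=1$ and $L_j(z_i)=0$ for $i<j$. Let $\pi_j$ be a coordinate function from $J$, scaled so that $\pi_j(z_j)=1$. Writing $z^{(l)}$ for the $l$-th coordinate, define forms of degree $j_0$ by
$$f_{j,l}=\begin{cases}L_j^2\,\pi_j^{\,j_0-1-2p}\,z^{(l)},&l\in J,\\[2pt] L_j\,\pi_j^{\,j_0-1-p}\,z^{(l)},&l\notin J.\end{cases}$$

Consider the matrix with entries $\partial_{l'}f_{j,l}(z_i)$. The entries with $l\in J$ and $l'\notin J$ vanish, so only two diagonal parts contribute to its determinant. In both parts, the entries with $i<j$ vanish. For $i=j$, the block with $l,l'\notin J$ is the identity. The block with $l,l'\in J$ is the identity plus a rank-one matrix of trace $j_0-1$, by Euler's identity. The determinant is therefore $j_0^\ell\ge1$.

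The $\ell_1$ norm of the coefficients of $f_{j,l}$ is at most $\|L_j\|_1^2$ for $l\in J$, and at most $\|L_j\|_1$ otherwise. Expanding the determinant in monomials gives
$$\log\frac1\Delta\le(d+pg)\sum_{j=1}^\ell\log\|L_j\|_1+Cd\ell\log\frac dh.\tag{E.3}$$
For $\ell=1$ we may take a monomial with $\|L_1\|_1\le1$. Lemma A.1 then gives $u_0\le Cd\log(d/h)$.

*Step 4: the recursion.* Set
$$\ell=\lceil d^{p-\eta/2}\rceil,\qquad g_0=2\lceil\ell^{1/p}\rceil,\qquad g=\lceil d^{1-\eta/(4p)}\rceil,\qquad s=g-g_0-1 .$$
Condition on $(a,\tau_{t-1})$, and let $u\ge0$ be the negative entropy of $z$ under this conditional law. There are $\lfloor d/(pg)\rfloor$ disjoint choices of $J$. By subadditivity, the marginal on one of them has negative entropy at most $u/\lfloor d/(pg)\rfloor$. Use that $J$.

The $p$-linear forms vanishing at $z_1,\dots,z_{j-1}$ have codimension less than $(g_0/2)^p$. With $\Phi$ as in Lemma E.1 for this space, we can choose $L_j$ with $\|L_j\|_1\le g^{p/2}/\Phi(z_j)$. That lemma and (A.1) give
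$$\mathbb E\log\|L_j\|_1\le\frac{u}{s\lfloor d/(pg)\rfloor}+C\log d .$$
Average over $(a,\tau_{t-1})$, and insert the result into (E.3) and Lemma A.1. We obtain
$$u_t\le\frac{2rB}{\ell}+p\big(1+Cd^{-\eta/(4p)}\big)u_{t-1}+Cd\log\frac dh .$$

We may assume $r\le r_N\le\log_2d$. Then $2rB/\ell\le d$ and $(1+Cd^{-\eta/(4p)})^r\le2$ for large $N$. Hence
$$u_r\le Cp^r\,d\log(d/h).$$
An error of $N^{-1/3}$ in $\theta_0$ gives an error $O(dN^{-1/3})=O(N^{-2/15})$ in $z$. Success with probability $1/2$ therefore forces $u_r\ge cd\log N$, by (A.2). It follows that $p^r\ge c\log N/\log(d/h)$, that is, $r\ge r_N-C$. ∎
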